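\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\barW}{\overline{W}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Linear convergence of the Douglas-Rachford algorithm\\ via a nearest point of the orbit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Pe\~na, Vera, and Zuluaga on the Douglas-Rachford algorithm for the convex problem $\min_x\{f(x)+g(x)\}$. The theorem says that the algorithm converges to a primal-dual solution whenever its operator has a fixed point, and does so linearly under an error bound condition. We obtain the limit as a point of the closure of the orbit nearest to a given fixed point, and we read off all rates from the inequality that makes this point fixed. The proof also gives Q-linear convergence of the iterates without uniqueness, with the best possible order of dependence on the error bound constant. As an application, we shorten the proof of the same authors' finite termination theorem for a linear subspace and $\R^n_+$. We show that in this case the limit is a convex combination of finitely many iterates, and hence is strictly complementary when the starting point is positive.
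\end{abstract}

{\small\noindent{\bf Keywords:} Douglas-Rachford algorithm; error bounds; linear convergence; Fej\'er monotonicity; strict complementarity}

\section{Introduction.}

This article gives a simple analysis of the {\em Douglas-Rachford} algorithm for the problem
\begin{equation}\label{eq.primal}
\min_x\{f(x)+g(x)\}
\end{equation}
and its {\em Fenchel dual}
\begin{equation}\label{eq.dual}
\max_u\{-f^*(u)-g^*(-u)\},
\end{equation}
where $f$ and $g$ are closed proper convex functions on $\R^n$.

The algorithm iterates an operator $F$ built from the proximal mappings of $f$ and $g$. The main theorem of Pe\~na, Vera, and Zuluaga~\cite[Thm.~1]{PVZ} has two parts. First, if $F$ has a fixed point, then the algorithm converges and solves both~\eqref{eq.primal} and~\eqref{eq.dual}. Second, if $F$ also satisfies an error bound with constant $H$ (see~\eqref{eq.eb}), then the convergence is linear, at a rate determined by $H$. We prove both parts (Theorem~\ref{thm.main}) from the single descent inequality~\eqref{eq.descent}, which we get by adding two monotonicity inequalities.

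The algorithm goes back to~\cite{DR}, and its convergence theory to Lions and Mercier~\cite{LM}. The proof in~\cite{PVZ} first relates the fixed point set to the two optimal sets. It then shows that the steps tend to zero, extracts a convergent subsequence, and upgrades to the full sequence. To get a rate for the iterates, it projects each of them onto the fixed point set and sums the movements of these projections. The more recent work of van Treek et al.~\cite[Thm.~2]{TPVZ} on averaged operators keeps this summation and quotes the Krasnosel'ski\u\i-Mann theorem~\cite[Thm.~5.14]{BC} for convergence. The shortest earlier route that we know is through Bauschke, Noll, and Phan~\cite[Lem.~3.8 and Cor.~5.4]{BNP}, who deduce linear convergence from a theorem on Fej\'er monotone sequences~\cite[Thm.~5.12]{BC}. To recover all of~\cite[Thm.~1]{PVZ} that way, one must also supply the firm non-expansiveness of $F$, the optimality of the limits, and the Krasnosel'ski\u\i-Mann theorem for the part without an error bound.

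Our proof replaces the sequential argument by one extremal choice. The closure of the orbit is compact and invariant under $F$. Its point nearest to a given fixed point cannot be moved any nearer, so it is itself fixed, and it is therefore the limit. Thus we need no preliminary proof that the steps vanish, no subsequences, no projections onto the fixed point set, and no series. The case of a unique fixed point needs no separate treatment, and no convergence theorem is quoted.

The gain lies in what is left out, as the ingredients that remain are classical. The descent inequality comes from~\cite{LM}, and the identity behind it can be found in~\cite[Lem.~2.1]{BM} and~\cite[Lem.~1]{PVZ}. The extremal choice is a variant of the cluster point argument used for Krasnosel'ski\u\i's theorem (see Edelstein~\cite{Edelstein}). The two estimates in~\eqref{eq.two} below are standard; see~\cite[Cor.~3.4]{BNP} and~\cite[Thm.~2.16]{BB}. The idea of using the descent inequality at the limit, so as to get Q-linear convergence without uniqueness, appears in~\cite[Thm.~2]{TPVZ}. The contraction factor stated there is $1-\Theta(H^{-4})$ for large $H$. The shorter argument below gives $1-\Theta(H^{-2})$, which is the best possible order.

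We then apply Theorem~\ref{thm.main} to the finite termination theorem~\cite[Thm.~5]{PVZ} for a linear subspace and $\R^n_+$ (Theorem~\ref{thm.finite}). Like the original proof, ours builds on an argument of Spingarn~\cite{Spingarn} that was refined by Bauschke et al.~\cite{BDNP}. These works apply the argument to the steps of the algorithm. Linear convergence allows us to apply it to the errors instead. This shows that the limit is a convex combination of finitely many iterates, from which the theorem follows quickly.

Section~\ref{sec.prelim} describes the algorithm and derives the descent inequality. Section~\ref{sec.main} proves the main theorem. Section~\ref{sec.orthant} treats finite termination, and Section~\ref{sec.final} has some closing comments.

\section{Preliminaries.}\label{sec.prelim}

We equip $\R^n$ with the Euclidean inner product and norm, and write $\Gamma_0$ for the set of closed proper convex functions on $\R^n$. For $f\in\Gamma_0$, let $f^*$ be its conjugate, $\partial f$ its subdifferential, and $\prox_f(w)$ the unique minimizer of $f(\cdot)+\frac12\|\cdot-w\|^2$. The proof of the main theorem uses three textbook facts~\cite{Rockafellar}:
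\begin{itemize}
\item {\em Optimality of the proximal point:} $w-x\in\partial f(x)$ for $x=\prox_f(w)$.
\item {\em Monotonicity:} $\ip{x-x'}{u-u'}\ge0$ whenever $u\in\partial f(x)$ and $u'\in\partial f(x')$.
\item {\em Fenchel-Young:} $f(x)+f^*(u)\ge\ip{u}{x}$, with equality when $u\in\partial f(x)$. This implies weak duality: every objective value of~\eqref{eq.primal} is at least every objective value of~\eqref{eq.dual}.
\end{itemize}

Fix $f,g\in\Gamma_0$. To each $w\in\R^n$ attach the points
\begin{equation}\label{eq.xuy}
x:=\prox_f(w),\qquad u:=w-x,\qquad y:=\prox_g(2x-w).
\end{equation}
The {\em Douglas-Rachford operator} is $F(w):=w+y-x$, and its fixed point set is $\barW:=\{w:F(w)=w\}$. Since $2x-w=x-u$, we have
\begin{equation}\label{eq.relations}
u\in\partial f(x),\qquad x-u-y\in\partial g(y),\qquad F(w)=y+u,\qquad w-F(w)=x-y.
\end{equation}
Algorithm~\ref{algo.DR} is the iteration $w_{k+1}=F(w_k)$.

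\begin{algorithm}[H]
\caption{Douglas-Rachford}\label{algo.DR}
\begin{algorithmic}[1]
\State Choose $w_0\in\R^n$
\For{$k=0,1,2,\dots$}
\State $x_{k+1}:=\prox_f(w_k)$ and $u_{k+1}:=w_k-x_{k+1}$
\State $y_{k+1}:=\prox_g(x_{k+1}-u_{k+1})$
\State $w_{k+1}:=y_{k+1}+u_{k+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem.basic}
Let $w,w'\in\R^n$. For any quantity depending on $w$, let $\Delta$ denote its value at $w$ minus its value at $w'$. Then
\begin{equation}\label{eq.angles}
\ip{\Delta x}{\Delta u}\ge0\qquad\text{and}\qquad\ip{\Delta F}{\Delta w-\Delta F}\ge0.
\end{equation}
Consequently $x$, $u$, and $F$ are $1$-Lipschitz functions of $w$, and
\begin{equation}\label{eq.descent}
\|F(w)-z\|^2+\|w-F(w)\|^2\le\|w-z\|^2\qquad\text{for all }w\in\R^n,\ z\in\barW.
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq.relations} and monotonicity, both $\ip{\Delta x}{\Delta u}$ and $\ip{\Delta y}{\Delta x-\Delta u-\Delta y}$ are non-negative. Their sum is $\ip{\Delta y+\Delta u}{\Delta x-\Delta y}=\ip{\Delta F}{\Delta w-\Delta F}$, which proves~\eqref{eq.angles}. Each pair of vectors in~\eqref{eq.angles} adds up to $\Delta w$, so
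\[
\|\Delta x\|^2+\|\Delta u\|^2\le\|\Delta w\|^2\qquad\text{and}\qquad\|\Delta F\|^2+\|\Delta w-\Delta F\|^2\le\|\Delta w\|^2.
\]
These give the Lipschitz bounds, and the second one with $w'=z$ is~\eqref{eq.descent}.
\end{proof}

\section{Linear convergence under an error bound.}\label{sec.main}

Following~\cite{PVZ}, we say that the {\em error bound condition} holds on $S\subseteq\R^n$ with constant $H\in(0,\infty)$ if
\begin{equation}\label{eq.eb}
\dist(w,\barW)\le H\,\|w-F(w)\|\qquad\text{for all }w\in S.
\end{equation}
A sequence converges {\em Q-linearly} if each step multiplies its distance to the limit by at most a fixed factor below one. It converges {\em R-linearly} if this distance is bounded by a geometrically decaying sequence. The next theorem contains all of~\cite[Thm.~1]{PVZ}, where the Q-linear convergence of $w_k$ is asserted only when $\barW$ is a singleton.

\begin{theorem}[Convergence and linear rates]\label{thm.main}
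Suppose $f,g\in\Gamma_0$ and $\barW\ne\emptyset$. Then the iterates of Algorithm~\ref{algo.DR} satisfy $w_k\to\bar w$, $x_k\to\bar x$, and $u_k\to\bar u$, where $\bar w\in\barW$, $\bar x$ solves~\eqref{eq.primal}, and $\bar u$ solves~\eqref{eq.dual}.

If in addition~\eqref{eq.eb} holds on $S:=\{w:\dist(w,\barW)\le\dist(w_0,\barW)\}$, then for all $k\ge0$
\begin{align}
\dist(w_{k+1},\barW)^2&\le\Big(1-\frac1{H^2}\Big)\dist(w_k,\barW)^2,\label{eq.rate.dist}\\
\|w_{k+1}-\bar w\|^2&\le\Big(1-\frac1{4H^2}\Big)\|w_k-\bar w\|^2.\label{eq.rate.Q}
\end{align}
In this case $w_k\to\bar w$ Q-linearly, and $w_k\to\bar w$, $x_k\to\bar x$, $u_k\to\bar u$ R-linearly.
\end{theorem}

\begin{proof}
{\em Convergence.} By~\eqref{eq.descent}, the sequence $\|w_k-z\|$ is non-increasing for every $z\in\barW$. Hence the closure $\Omega$ of $\{w_0,w_1,\dots\}$ is compact, and $F(\Omega)\subseteq\Omega$ by continuity. Fix $z\in\barW$ and let $\bar w$ be a point of $\Omega$ nearest to $z$. Then $\|F(\bar w)-z\|\ge\|\bar w-z\|$, so~\eqref{eq.descent} forces $F(\bar w)=\bar w$. Thus $\|w_k-\bar w\|$ is non-increasing too, and its infimum is zero because $\bar w\in\Omega$. That is, $w_k\to\bar w$.

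{\em Optimality.} Let $\bar x,\bar u,\bar y$ be attached to $\bar w$ as in~\eqref{eq.xuy}. By Lemma~\ref{lem.basic},
\begin{equation}\label{eq.shadows}
\max\{\|x_{k+1}-\bar x\|,\|u_{k+1}-\bar u\|\}\le\|w_k-\bar w\|\to0.
\end{equation}
Since $F(\bar w)=\bar w$, the relations~\eqref{eq.relations} give $\bar y=\bar x$, $\bar u\in\partial f(\bar x)$, and $-\bar u\in\partial g(\bar x)$. Adding the two Fenchel-Young equalities yields $f(\bar x)+g(\bar x)=-f^*(\bar u)-g^*(-\bar u)$. By weak duality, $\bar x$ and $\bar u$ are optimal.

{\em Rates.} Put $d_k:=\dist(w_k,\barW)$. For every $z\in\barW$, the distances $\|w_k-z\|$ decrease to $\|\bar w-z\|$, so $\|w_k-\bar w\|\le2\|w_k-z\|$ by the triangle inequality. Taking the infimum over $z$ in~\eqref{eq.descent} and in this bound, we get
\begin{equation}\label{eq.two}
d_{k+1}^2+\|w_k-w_{k+1}\|^2\le d_k^2\qquad\text{and}\qquad\|w_k-\bar w\|\le2d_k.
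\end{equation}
In particular $d_k\le d_0$, so~\eqref{eq.eb} applies to $w_k$ and gives
\[
\|w_k-w_{k+1}\|\ \ge\ \frac{d_k}{H}\ \ge\ \frac{\|w_k-\bar w\|}{2H}.
\]
The first lower bound, inserted in~\eqref{eq.two}, gives~\eqref{eq.rate.dist}. The second, inserted in~\eqref{eq.descent} with $w=w_k$ and $z=\bar w$, gives~\eqref{eq.rate.Q}. The R-linear statements follow from~\eqref{eq.rate.Q} and~\eqref{eq.shadows}.
\end{proof}

Note that~\eqref{eq.rate.dist} forces $H\ge1$ unless $w_0\in\barW$, in which case the iterates are constant. Together with~\eqref{eq.two}, it also gives the explicit bound
\[
\|w_k-\bar w\|^2\le4\Big(1-\frac1{H^2}\Big)^k\dist(w_0,\barW)^2,
\]
which passes to $x_{k+1}$ and $u_{k+1}$ through~\eqref{eq.shadows}.

The order $H^{-2}$ cannot be improved. Let $f$ and $g$ be the indicator functions of two lines through the origin of $\R^2$ at an angle $\theta\in(0,\pi/2]$. Then $F$ is $\cos\theta$ times a rotation by $\theta$, $\barW=\{0\}$, and~\eqref{eq.eb} holds with $H=1/\sin\theta$~\cite[Ex.~2.6]{BNP}. Thus $\|w_{k+1}\|^2=(1-H^{-2})\|w_k\|^2$ for every $k$.

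\section{Finite termination for a linear subspace and $\R^n_+$.}\label{sec.orthant}

Let $f$ and $g$ be the indicator functions of a linear subspace $L\subseteq\R^n$ and of $\R^n_+$. Then~\eqref{eq.primal} and~\eqref{eq.dual} ask for points in $L\cap\R^n_+$ and $L^\perp\cap\R^n_+$. Below, maxima, minima, and inequalities of vectors are componentwise, and $\R^n_{++}:=\{w:w>0\}$.

In~\eqref{eq.xuy}, the points $x$ and $u$ are now the orthogonal projections of $w$ onto $L$ and $L^\perp$, and $y=\max(x-u,0)$. Therefore
\begin{equation}\label{eq.maxmin}
F(w)=\max(x,u),\qquad w-F(w)=\min(x,u).
\end{equation}
As $\ip{x}{u}=0$, we have $\min(x,u)=0$ exactly when $x,u\ge0$. Hence $\barW=(L\cap\R^n_+)+(L^\perp\cap\R^n_+)$.

We use Hoffman's lemma~\cite{Hoffman} in the following form: for each subspace $M\subseteq\R^n$ there is a finite $h_M>0$ such that $\dist(p,M\cap\R^n_+)\le h_M\|\min(p,0)\|$ for all $p\in M$. As in~\cite[Thm.~4]{PVZ}, it gives
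\begin{equation}\label{eq.hoffman}
\dist(w,\barW)\le h_L\|\min(x,0)\|+h_{L^\perp}\|\min(u,0)\|\le(h_L+h_{L^\perp})\|\min(x,u)\|.
\end{equation}
So the error bound condition holds on all of $\R^n$.

For $p\ge0$ let $\supp(p):=\{i:p^{(i)}>0\}$. The {\em maximum support} $\supp(L)$ is the union of the sets $\supp(p)$ over $p\in L\cap\R^n_+$. Parts (i) and (ii) of the next theorem are~\cite[Thm.~5]{PVZ}, up to a shift by one in the index of $x_k$ and $u_k$. We deduce them from the stronger first assertion.

\begin{theorem}[Strict complementarity and finite termination]\label{thm.finite}
Apply Algorithm~\ref{algo.DR} to $L$ and $\R^n_+$, starting from $w_0>0$. Then the limit $\bar w=\bar x+\bar u$ is a convex combination of finitely many iterates, and $\bar w>0$. Consequently:
\begin{enumerate}[label=(\roman*)]
\item For all large $k$, $\supp(L)=\{i:x_k^{(i)}>u_k^{(i)}\}$ and $\supp(L^\perp)=\{i:x_k^{(i)}<u_k^{(i)}\}$.
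\item If $L\cap\R^n_{++}\ne\emptyset$, then $w_k=\bar w\in L\cap\R^n_{++}$ for all large $k$. The same holds with $L^\perp$ in place of $L$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $e_k:=w_k-\bar w$ and $t_k:=w_{k-1}-w_k$. By~\eqref{eq.hoffman} and Theorem~\ref{thm.main}, $\sum_k\|e_k\|<\infty$. By~\eqref{eq.maxmin}, $w_k=\max(x_k,u_k)$ and $t_k=\min(x_k,u_k)$, so $\ip{w_k}{t_k}=\ip{x_k}{u_k}=0$.

The limits $\bar x,\bar u\ge0$ have disjoint supports. So for all large $k$,
\begin{equation}\label{eq.signs}
x_k>u_k\text{ on }\supp(\bar x)\qquad\text{and}\qquad u_k>x_k\text{ on }\supp(\bar u).
\end{equation}
For such $k$ we get $\ip{\bar w}{t_k}=\ip{\bar x}{u_k}+\ip{\bar u}{x_k}=0$, and hence $\ip{e_k}{t_k}=0$. The second inequality in~\eqref{eq.angles}, applied to $w_{k-1}$ and $w_{\ell-1}$, reads $\ip{e_k-e_\ell}{t_k-t_\ell}\ge0$. It therefore reduces to
\begin{equation}\label{eq.cross}
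\ip{e_k}{t_\ell}+\ip{e_\ell}{t_k}\le0\qquad\text{for all large }k,\ell.
\end{equation}
By Lemma~\ref{lem.hull} below, $0$ is a finite convex combination of the $e_k$. That is, $\bar w$ is a finite convex combination of the $w_k$. All of these are positive, because $w_k\ge\frac12(x_k+u_k)=\frac12w_{k-1}$. Thus $\bar w>0$.

It follows that $\supp(\bar x)$ and $\supp(\bar u)$ partition $\{1,\dots,n\}$. Every point of $L\cap\R^n_+$ is orthogonal to $\bar u$, and so vanishes on $\supp(\bar u)$. Hence $\supp(L)=\supp(\bar x)$, and likewise $\supp(L^\perp)=\supp(\bar u)$. Now (i) is~\eqref{eq.signs}.

If $L\cap\R^n_{++}\ne\emptyset$, then (i) gives $w_k=\max(x_k,u_k)=x_k$ for large $k$. Such a $w_k$ lies in $L\cap\R^n_{++}\subseteq\barW$, so the iteration stays there. The case of $L^\perp$ is symmetric.
\end{proof}

The next lemma adapts Spingarn's argument~\cite{Spingarn}; compare~\cite[Lem.~2.3, 2.4, and~3.6]{BDNP}. The new step is the summation that leads to~\eqref{eq.summed}.

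\begin{lemma}\label{lem.hull}
Let $e_0,e_1,\ldots\in\R^n$ satisfy $\sum_k\|e_k\|<\infty$, and suppose~\eqref{eq.cross} holds for $t_k:=e_{k-1}-e_k$. Then $0$ is a convex combination of finitely many of the $e_k$.
\end{lemma}

\begin{proof}
The subspaces $M_j:=\operatorname{span}\{e_k:k\ge j\}$ decrease with $j$, so they are eventually equal. Choose $m\ge1$ such that $M_j=M_m$ for all $j\ge m$ and~\eqref{eq.cross} holds for all $k,\ell\ge m$. Put $s_i:=\sum_{k>i}e_k$ and note that $\sum_{k>i}t_k=e_i$; both series converge absolutely. Summing~\eqref{eq.cross} over $k>i$ and $\ell>j$ gives
\begin{equation}\label{eq.summed}
\ip{s_i}{e_j}+\ip{s_j}{e_i}\le0\qquad\text{for all }i,j\ge m.
\end{equation}

Let $C$ be the convex hull of $\{e_k:k\ge m\}$, and let $C^*:=\{p:\ip{p}{c}\ge0\text{ for all }c\in C\}$. These two nonempty convex sets intersect. Otherwise the separation theorem~\cite[Thm.~11.3]{Rockafellar} gives $a\ne0$ with $\ip{a}{c}\ge\ip{a}{p}$ for all $c\in C$ and $p\in C^*$. Taking $p=0$ shows that $a\in C^*$, and then taking $p=\tau a$ with $\tau\to\infty$ gives a contradiction.

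So some finite convex combination $v=\sum_{i\ge m}\lambda_ie_i$ belongs to $C^*$. Multiplying~\eqref{eq.summed} by $\lambda_i\lambda_j/2$ and summing over $i$ and $j$, we get
\[
0\ge\sum_i\lambda_i\ip{s_i}{v}=\sum_i\lambda_i\sum_{k>i}\ip{e_k}{v}.
\]
Every term on the right is non-negative, so all of them vanish. Picking $i$ with $\lambda_i>0$, we see that $v$ is orthogonal to $M_{i+1}=M_m$. Since $v\in M_m$, it follows that $v=0$.
\end{proof}

The proof in~\cite{PVZ} starts from a separate proposition showing that $\bar w\ne0$, and then establishes four claims. The last of these works in the relative interior of a dual cone and uses solutions of maximum support as test vectors. The proof above needs neither that proposition, nor relative interiors, nor test vectors. The inequality $\bar w>0$ directly rules out ties $x_k^{(i)}=u_k^{(i)}$ for large $k$. It also yields the Goldman-Tucker theorem~\cite{GT}, that $\supp(L)$ and $\supp(L^\perp)$ partition $\{1,\dots,n\}$, as a by-product.

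\section{Final remarks.}\label{sec.final}

The statements about $w_k$ in Theorem~\ref{thm.main} use only the continuity of $F$, the descent inequality~\eqref{eq.descent}, and the error bound at the iterates themselves. Lemma~\ref{lem.basic} uses only monotonicity. Hence the same convergence and rate estimates hold when $\partial f$ and $\partial g$ are replaced by any two maximally monotone operators on $\R^n$.

The proof of Theorem~\ref{thm.finite} is qualitative, since Lemma~\ref{lem.hull} does not say which iterates enter the convex combination. It therefore leaves open the question raised in~\cite{PVZ} of bounding the number of iterations until termination by a condition measure of $L$.

\end{document}
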